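\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Linear Convergence\\ of AdaGrad and Adam under the PL Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a smooth function satisfying the Polyak-\L ojasiewicz (PL) inequality, gradient descent shrinks the optimality gap by a fixed factor at every iteration. The main result of Chakrabarti and Baranwal (2024) states that AdaGrad and Adam do the same when the stepsize, and for Adam the momentum parameters, are small enough. We give a short, self-contained proof. AdaGrad takes one telescoping sum. Adam takes one induction, which shows that the momentum is always a positive multiple of the current gradient up to a small relative error. Neither argument uses a case distinction, a limit, or an auxiliary Lyapunov function. The rates are explicit, and the result for Adam holds for every constant momentum parameter in $[0,1)$.
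\end{abstract}

\section{Introduction}

We study the problem
\[
\min_{x\in\R^d} f(x),
\]
where $f:\R^d\to\R$ need not be convex. Under the PL inequality, linear convergence of gradient descent takes only a few lines to prove~\cite{polyak,karimi}. Our purpose is to give proofs of about the same difficulty for AdaGrad~\cite{duchi} and Adam~\cite{kingma}, under the following assumptions.

\begin{assumption}\label{a:min}
$f_*=\inf f$ is finite.
\end{assumption}

\begin{assumption}\label{a:smooth}
$f$ is differentiable and $\nabla f$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

\begin{assumption}\label{a:pl}
For some $l>0$, the PL inequality $\norm{\nabla f(x)}^2\ge 2l\,(f(x)-f_*)$ holds on $\R^d$.
\end{assumption}

Decreasing $l$ preserves Assumption~\ref{a:pl}, so we take $l\le L$. For iterates $x_k$, write
\[
g_k=\nabla f(x_k),\qquad \Delta_k=f(x_k)-f_*,
\]
and let $g_{k,i}$ be the $i$-th coordinate of $g_k$. Integrating $\nabla f$ along a segment gives the usual bound
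\begin{equation}\label{e:smooth}
f(x+s)\le f(x)+\nabla f(x)^\top s+\tfrac L2\norm{s}^2 .
\end{equation}
With $x=x_k$ and $s=-g_k/L$, it yields
\begin{equation}\label{e:grad}
\norm{g_k}^2\le 2L\Delta_k .
\end{equation}

The main result of Chakrabarti and Baranwal~\cite[Theorems 1 and 2]{cb} is that, for every sufficiently small stepsize, AdaGrad and Adam with exact gradients satisfy
\begin{equation}\label{e:goal}
\Delta_{k+1}\le\rho\,\Delta_k\qquad\text{for all }k\ge0,
\end{equation}
with some $\rho\in(0,1)$. For Adam, the momentum parameter at iteration $k$ is required to lie below a suitable threshold $\overline{\beta_k}\in(0,1)$. Note that~\eqref{e:goal} is stronger than $\Delta_k\le\rho^k\Delta_0$, since it demands progress at every iteration.

We begin with AdaGrad. Given a stepsize $h>0$, a parameter $\epsilon>0$ and $y_0=0$, its iteration is
\begin{equation}\label{e:adagrad}
y_{k+1,i}=y_{k,i}+g_{k,i}^2,\qquad
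x_{k+1,i}=x_{k,i}-\frac{h\,g_{k,i}}{\sqrt{y_{k+1,i}}+\epsilon}.
\end{equation}
The difficulty is to bound the denominators. The argument in~\cite{cb} separates three cases, according to whether the denominators exceed one, and passes to a limit.\footnote{That step is incomplete as written. It deduces $g_{k,i}\to0$ from the fact that both $g_{k,i}^2$ and $|g_{k,i}|$ are $o(\sqrt{y_{k+1,i}}+\epsilon)$, but the sequence $g_{k,i}\equiv1$ also has these properties. We use no result of~\cite{cb}.}
A more direct device is to sum the descent inequalities and replace every denominator by the last one. It appears in the work of Ward, Wu and Bottou~\cite{ward} on the scalar variant AdaGrad-Norm, whose linear convergence under the PL inequality is due to Xie, Wu and Ward~\cite{xie}. Traor\'e and Pauwels~\cite[Lemma 4]{traore} use it to show that $\sum_k\norm{g_k}^2<\infty$ for coordinate-wise AdaGrad. These works allow large stepsizes, and so divide the iterations or the coordinates according to a threshold. We borrow their device. In the stepsize range relevant to~\eqref{e:goal}, it can be applied once, from $k=0$, to a single scalar that dominates all the denominators.

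Adam starts from $\mu_0=\nu_0=0$ and uses parameters $\beta_{1,k},\beta_2\in[0,1)$:
\begin{equation}\label{e:adam}
\begin{gathered}
\mu_{k+1}=\beta_{1,k}\,\mu_k+(1-\beta_{1,k})\,g_k,\qquad
\nu_{k+1,i}=\beta_2\,\nu_{k,i}+(1-\beta_2)\,g_{k,i}^2,\\
x_{k+1,i}=x_{k,i}-\frac{h\,\mu_{k+1,i}}{\sqrt{\nu_{k+1,i}}+\epsilon}.
\end{gathered}
\end{equation}
Now the step may point uphill. In~\cite{cb} this is prevented by restricting $\beta_{1,k}$ and $h$ in terms of the ratios $|\mu_{k,i}|/|g_{k,i}|$ along the trajectory, on top of the case analysis above. Other analyses add a momentum term to $f$ to form a Lyapunov function. In this way Barakat and Bianchi~\cite{barakat} obtain Kurdyka-\L ojasiewicz rates when the effective stepsizes are bounded above and below, Li, Rakhlin and Jadbabaie~\cite{li} obtain stationarity without assuming bounded gradients, and Gao~\cite{gao} obtains a linear rate for wide two-layer networks. Decrease of such a function does not give~\eqref{e:goal}. Vaswani, Sun and Babanezhad~\cite{vaswani} compare gradient norms at nearby iterates under non-uniform smoothness, and get a linear rate down to an accuracy set by the smoothness constants.

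The closest recent work is that of Zhu and Huang~\cite{zhu} on proximal Adam. Their Theorem~5 gives a contraction at every iteration, but assumes that the denominators are bounded and that the momentum has small error relative to the gradient. Their Theorem~6 replaces the second assumption by a Lyapunov argument and concludes that $\Delta_k\le\rho^k\Delta_0$.

Our observation is that, for a small stepsize, these two assumptions can be proved together by induction. Bounded denominators and a small relative error give descent, and descent keeps the denominators bounded. A short step changes the gradient by only a small fraction of its length, and the averaging in~\eqref{e:adam} absorbs that change. The recursion for the momentum error and the use of the gap to bound gradients are familiar, for instance from~\cite{li}. What we add is that the \emph{relative} error bound reproduces itself, so no Lyapunov function is needed.

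The contributions are the following.
\begin{itemize}
\item Theorem~\ref{t:adagrad} proves~\eqref{e:goal} for AdaGrad, with an explicit $\rho$, for all $0<h<2\epsilon/L$.
\item Theorem~\ref{t:adam} proves~\eqref{e:goal} for Adam, with an explicit $\rho$ and stepsize range. The thresholds $\overline{\beta_k}$ can be any constant in $(0,1)$ chosen in advance.
\end{itemize}
These contain Theorems 1 and 2 of~\cite{cb} in full, and do not need the hypotheses made there that $f$ is twice differentiable and $\epsilon<1$. The stochastic extension~\cite[Theorem 3]{cb} does not hold as stated. Section~\ref{s:stoch}, which is independent of the main proofs, gives a counterexample and a weaker statement that is true.

\section{Linear convergence of AdaGrad}

\begin{theorem}\label{t:adagrad}
Let Assumptions~\ref{a:min}--\ref{a:pl} hold, and let $x_0\in\R^d$, $\epsilon>0$ and $0<h<2\epsilon/L$. Then AdaGrad~\eqref{e:adagrad} satisfies $\Delta_{k+1}\le\rho\Delta_k$ for all $k\ge0$, where
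\[
\rho=1-\frac{2lc^2}{\Delta_0+2\epsilon c}\in(0,1),\qquad c=h\Bigl(1-\frac{Lh}{2\epsilon}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $r_k=(\sum_{j=0}^k\norm{g_j}^2)^{1/2}$. Every denominator $b_i=\sqrt{y_{k+1,i}}+\epsilon$ lies in $[\epsilon,r_k+\epsilon]$, so~\eqref{e:smooth} gives
\begin{equation}\label{e:descent}
\Delta_k-\Delta_{k+1}\ \ge\ \sum_{i=1}^d h\Bigl(1-\frac{Lh}{2b_i}\Bigr)\frac{g_{k,i}^2}{b_i}\ \ge\ \frac{c\,\norm{g_k}^2}{r_k+\epsilon}.
\end{equation}
Sum this over iterations $0,\dots,k$. Since $r_j\le r_k$ for $j\le k$,
\[
\Delta_0\ \ge\ \frac{c\,r_k^2}{r_k+\epsilon}\ \ge\ c\,(r_k-\epsilon).
\]
Thus $r_k+\epsilon\le(\Delta_0+2\epsilon c)/c$. Inserting this and $\norm{g_k}^2\ge2l\Delta_k$ into~\eqref{e:descent} gives $\Delta_{k+1}\le\rho\Delta_k$. Finally, $0<c\le\epsilon/(2L)$, so $0<1-\rho\le lc/\epsilon\le1/2$.
\end{proof}

The bound $2\epsilon/L$ is the largest that works for all $f$ and $x_0$. Indeed, if $f(x)=Lx^2/2$ and $h>2\epsilon/L$, then $x_1=\bigl(1-Lh/(L|x_0|+\epsilon)\bigr)x_0$, so $\Delta_1>\Delta_0$ for all small $x_0\ne0$.

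\section{Linear convergence of Adam}

\begin{theorem}\label{t:adam}
Let Assumptions~\ref{a:min}--\ref{a:pl} hold, and let $x_0\in\R^d$, $\epsilon>0$ and $\beta,\beta_2\in[0,1)$. Put
\[
M=\epsilon+\sqrt{2L\Delta_0},\qquad \overline h=\frac{(1-\beta)^2\epsilon^2}{8LM}.
\]
If $0<h\le\overline h$ and every $\beta_{1,k}$ lies in $[0,\beta]$, then Adam~\eqref{e:adam} satisfies $\Delta_{k+1}\le\rho\Delta_k$ for all $k\ge0$, where
\[
\rho=1-\frac{(1-\beta)\,l\,h}{M}\in(0,1).
\]
\end{theorem}

\begin{proof}
Since $l\le L$ and $\epsilon\le M$, we have $0<1-\rho\le1/8$. Set $\delta=(1-\beta)\epsilon/(4M)$ and $\eta=(1-\beta)\delta$, so that
\[
2Lh/\epsilon\ \le\ \eta\ \le\ \delta\ \le\ 1-\beta .
\]
We show by induction on $k$ that $\Delta_j\le\Delta_0$ for all $j\le k$, and that
\begin{equation}\label{e:inv}
\mu_{k+1}=w\,g_k+e\qquad\text{for some } w\in[1-\beta,1]\text{ and }\norm e\le\delta\norm{g_k}.
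\end{equation}
The contraction is obtained along the way. For $k=0$, take $w=1-\beta_{1,0}$ and $e=0$.

Suppose the claim holds at $k$. Each $\nu_{k+1,i}$ is a convex combination of $0,g_{0,i}^2,\dots,g_{k,i}^2$, and so is at most $2L\Delta_0$ by~\eqref{e:grad}. The step $s=x_{k+1}-x_k$ therefore equals $-hP(wg_k+e)$, where $P$ is diagonal with entries in $[1/M,1/\epsilon]$. In particular,
\begin{equation}\label{e:step}
\norm s\le\frac{2h}{\epsilon}\norm{g_k},\qquad
\norm{g_{k+1}-g_k}\le L\norm s\le\eta\norm{g_k}.
\end{equation}
By~\eqref{e:smooth}, \eqref{e:inv} and~\eqref{e:step},
\begin{align*}
\Delta_k-\Delta_{k+1}
&\ \ge\ hw\,g_k^\top Pg_k+h\,g_k^\top Pe-\tfrac L2\norm s^2\\
&\ \ge\ h\Bigl(\frac{1-\beta}{M}-\frac\delta\epsilon-\frac\eta\epsilon\Bigr)\norm{g_k}^2
\ \ge\ \frac{(1-\beta)h}{2M}\norm{g_k}^2 .
\end{align*}
The PL inequality now gives $\Delta_{k+1}\le\rho\Delta_k\le\Delta_0$.

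It remains to check~\eqref{e:inv} at $k+1$. With $b=\beta_{1,k+1}$,
\[
\mu_{k+2}=(bw+1-b)\,g_{k+1}+e',\qquad e'=b\bigl(e+w(g_k-g_{k+1})\bigr).
\]
The coefficient $bw+1-b$ lies in $[w,1]$. Using~\eqref{e:step} at both ends,
\[
\norm{e'}\ \le\ \beta(\delta+\eta)\norm{g_k}\ \le\ \delta(1-\eta)\norm{g_k}\ \le\ \delta\norm{g_{k+1}},
\]
where the middle inequality holds because $\delta(1-\eta)-\beta(\delta+\eta)=\eta(1-\beta-\delta)\ge0$.
\end{proof}

\begin{remark}
To recover~\cite[Theorem 2]{cb}, choose any $\beta\in(0,1)$ and set $\overline{\beta_k}=\beta$ for all $k$. The momentum parameter need not decay, and no relation between $\beta$ and $\beta_2$ is required.
\end{remark}

\begin{remark}
The proof allows a different stepsize $h_k\in(0,\overline h]$ at each iteration, with contraction factor $1-(1-\beta)lh_k/M$. Bias correction, in the form considered in~\cite{cb}, takes
\[
h_k=h\,\frac{\sqrt{1-\beta_2^{k+1}}}{1-\beta_{1,k}^{k+1}}\in\Bigl[h\sqrt{1-\beta_2},\ \frac{h}{1-\beta}\Bigr].
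\]
Hence~\eqref{e:goal} holds with bias correction whenever $0<h\le(1-\beta)\overline h$. The proof also applies unchanged to AMSGrad~\cite{reddi}, with $\epsilon$ in the denominator, since the running maximum of $\nu_{k,i}$ obeys the same bound $2L\Delta_0$.
\end{remark}

\section{AdaGrad with stochastic gradients}\label{s:stoch}

The stochastic iteration studied in~\cite{cb} starts from $y_0=0$ and updates $y$ after the step:
\begin{equation}\label{e:stoch}
x_{k+1,i}=x_{k,i}-\frac{h\,G_{k,i}}{\sqrt{y_{k,i}}+\epsilon},\qquad y_{k+1,i}=y_{k,i}+G_{k,i}^2 .
\end{equation}
Let $\E_k$ denote expectation given $G_0,\dots,G_{k-1}$. The noise hypotheses of~\cite{cb} amount to the following.

\begin{assumption}\label{a:noise}
There are $\sigma\ge0$ and $\kappa\ge1$ such that $\E_kG_k=g_k$ and $\E_kG_{k,i}^2\le\sigma^2+\kappa g_{k,i}^2$ for all $k$ and $i$.
\end{assumption}

Theorem 3 of~\cite{cb} is presented as linear convergence in expectation to an $O(\sigma^2)$ neighborhood of $f_*$, and its part (ii) asserts that $\norm{g_k}^2$ has a strictly positive limit. Both claims fail for $f(x)=x^2/2$ and $G_k=\xi_kx_k$, where the $\xi_k$ are independent exponential variables of mean one. Here $\sigma=0$ and $\kappa=2$. From $x_0=0$ all gradients vanish, which contradicts (ii). From $x_0=1$, take any $h>0$ and $t>\max\{h,2\epsilon/h\}$. On the event $\{\xi_0>t\}$ we have $x_1^2\ge1$ and, for $k\ge1$, $\sqrt{y_k}>t$, so that
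\[
\E_kx_{k+1}^2\ge(\E_kx_{k+1})^2\ge(1-h/t)^2x_k^2 .
\]
Thus $\E\Delta_k\ge\frac12\exp(-t)(1-h/t)^{2(k-1)}$ for $k\ge1$. As $t$ can be arbitrarily large, $\E\Delta_k$ is not $O(\rho^k)$ for any $\rho<1$.

The rate does hold for the best iterate on an event of high probability. We use a stopping time, as~\cite{li,gao} do for Adam.

\begin{theorem}\label{t:stoch}
Let Assumptions~\ref{a:min}--\ref{a:noise} hold, and let $x_0\in\R^d$, $\epsilon>0$, $0<h\le\epsilon/(L\kappa)$ and $p\in(0,1)$. Put $R=\epsilon+16\kappa\Delta_0/(hp)$ and $\rho=1-lh/(4R)\in(0,1)$. Then there is an event $A$ of probability at least $1-p$ such that the iterates~\eqref{e:stoch} satisfy
\[
\E\Bigl[\one_A\min_{j\le k}\Delta_j\Bigr]\le\rho^k\Delta_0+\frac{2Rd}{l\epsilon}\,\sigma^2\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Let $\tau\le\infty$ be the first $k$ with $\sum_iy_{k,i}>R^2$ or $\norm{g_k}^2\le4Rd\sigma^2/\epsilon$. On $\{\tau>k\}$ the denominators $b_i=\sqrt{y_{k,i}}+\epsilon$ lie in $[\epsilon,2R]$, so~\eqref{e:smooth} and $Lh\kappa\le\epsilon$ give
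\[
\Delta_k-\E_k\Delta_{k+1}
\ge\sum_{i=1}^d\Bigl(\frac{hg_{k,i}^2}{b_i}-\frac{Lh^2(\sigma^2+\kappa g_{k,i}^2)}{2b_i^2}\Bigr)
\ge\frac{h\norm{g_k}^2}{4R}-\frac{hd\sigma^2}{2\epsilon}
\ge\frac{h\norm{g_k}^2}{8R}.
\]
Hence $a_k=\E[\one_{\tau>k}\Delta_k]$ satisfies
\begin{equation}\label{e:stopped}
a_k-a_{k+1}\ge\frac{h}{8R}\,\E\bigl[\one_{\tau>k}\norm{g_k}^2\bigr],
\end{equation}
and the PL inequality gives $a_k\le\rho^k\Delta_0$.

Let $S=\sum_{k<\tau}\norm{G_k}^2$. On $\{\tau>k\}$ we have $\E_k\norm{G_k}^2\le d\sigma^2+\kappa\norm{g_k}^2\le2\kappa\norm{g_k}^2$. Summing~\eqref{e:stopped} therefore yields $\E S\le16\kappa R\Delta_0/h\le pR^2$. By Markov's inequality, $A=\{S\le R^2\}$ has probability at least $1-p$. On $A\cap\{\tau\le k\}$ we have $\sum_iy_{\tau,i}=S\le R^2$, so the second stopping condition holds at $\tau$, and the PL inequality gives $\Delta_\tau\le2Rd\sigma^2/(l\epsilon)$. The event $\{\tau>k\}$ contributes at most $a_k$ to the expectation in the theorem.
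\end{proof}

\section{Summary}

With exact gradients and a small stepsize, AdaGrad and Adam contract the optimality gap of a smooth PL function at every iteration. For AdaGrad, the descent inequality bounds its own denominators. For Adam, one induction bounds the denominators and keeps the momentum aligned with the gradient, for any momentum parameters bounded away from one. The stepsize bound for Adam is conservative and depends on the initial gap, and neither rate shows an advantage over gradient descent.

\end{document}
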